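# Minimax Estimation of the Dual Matrix of Multivariate Curves and Their Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual method of functional principal component analysis starts from the matrix of inner products of $N$ curves, or of their derivatives of order $d$. We determine the minimax rate for this matrix when each curve is recorded with noise at $T$ independent random points of a $g$-dimensional cube. For bounded curves of Sobolev smoothness $s>|d|$, a known design density bounded above and below, and sub-exponential errors, the root mean squared error per entry has exact order

$$T^{-1/2}+T^{-(s-|d|)/s}+(NT^2)^{-2(s-|d|)/(4s+g)}$$

for all $N,T\ge2$. For derivatives, the inner product carries a weight that vanishes near the boundary. No factor structure is assumed. Treating one pair of curves at a time gives root-$T$ accuracy only if $s\ge2|d|+g/4$. Joint estimation gives it for $s\ge2|d|$ in every dimension, once $N$ exceeds an explicit power of $T$. The displayed rate is also minimax for the loadings of a well separated first component. In the Gaussian sequence model we find the risk, up to universal constants, for every ellipsoid and every nonnegative diagonal form bounded on it.

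Keywords: dual method, Gram matrix, derivatives, quadratic functionals, minimax rate

JEL codes: C13, C14

## 1 Introduction

Many questions about a sample of functions depend only on their inner products. The eigenvalues and loadings of functional principal component analysis (FPCA) are the main example, and the dual method computes them from the matrix of these inner products (Kneip and Utikal, 2001; Benko et al., 2009). Grith et al. (2018) develop the method for derivatives of multivariate curves. They decompose either the dual matrix of the derivatives or that of the curves. Both approaches rest on a root-$T$ estimate of the matrix, built entry by entry. Its error does not decrease with the number of curves, and the smoothness it needs grows with the dimension of the domain.

For a single entry this obstacle is classical. Quadratic functionals have the rate $T^{-1/2}+T^{-4(s-|d|)/(4s+g)}$, which deteriorates with $g$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). One might expect further curves to be useless unless they follow a factor model. Recent theory for discretely observed FPCA treats eigenfunctions and eigenspaces (Zhou et al., 2022; Bourarach et al., 2026; Yan and Yao, 2026) and predicted scores (Gajardo et al., 2021). To our knowledge, the minimax risk of the dual matrix was not known for growing $N$.

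We show that further curves improve the worst-case rate whenever the classical rate is slower than root-$T$, even if the curves are unrelated. The reason is that their high-frequency parts can contribute to many inner products only by sharing directions, and shared directions can be detected from the whole sample. The setting has bounded curves, a known design density, sub-exponential errors and, for derivatives, an interior weight. Errors are averaged over the entries.

Section 2 gives the estimator and the minimax results. Section 3 applies them to the loadings of the two approaches and to state price densities. Section 4 concludes, and the Appendix contains the assumptions and proofs.

## 2 Methodology

### 2.1 Dual matrices of curves and derivatives

Let $X_1,\dots,X_N$ be functions on $[0,1]^g$ and let $d$ be a multi-index, possibly zero. The target is the $N\times N$ matrix $M=M^{(d)}$ with entries

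$$M_{ii'}=\int_{[0,1]^g}X_i^{(d)}(t)X_{i'}^{(d)}(t)\,w(t)^2dt. \tag{1}$$

For $d=0$ one may take $w\equiv1$. For $d\ne0$ the smooth weight $w$ vanishes near the boundary. Some such condition is needed for root-$T$ estimation. If $g=d=1$, $w\equiv1$ and $X_2(t)=t$, then $M_{12}=X_1(1)-X_1(0)$ is a difference of point values.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $\operatorname{sym}(F)=(F+F^\top)/2$. The loss $N^{-2}\|\tilde M-M\|_F^2$ is the mean squared error per entry. Constants $c,C$, and those in $\asymp$, never depend on $N$, $T$ or the curves.

### 2.2 The model

We observe the points $t_{il}$ and the responses

$$Y_{il}=X_i(t_{il})+\varepsilon_{il},\qquad i\le N,\quad l\le T,\qquad N,T\ge2, \tag{2}$$

under Assumptions 5.1–5.4. The error laws are unknown and may vary with the curve and the location. The curves are fixed, so the upper bounds also apply, conditionally, to dependent random curves. The class $\mathcal S(s)$ consists of the samples that satisfy Assumption 5.3 and

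$$N^{-1}\sum_i\|X_i\|_{H^s}^2\le1,$$

where $H^s$ is the $L^2$ Sobolev space on the cube.

### 2.3 Estimation procedure

**1. Wavelet blocks —** Fix $\bar s>|d|$. Let $\psi_{jk}$ be an orthonormal wavelet basis of the cube with regularity above $\bar s$ (Cohen et al., 1993). Levels are numbered from $j=0$, which includes the scaling functions. Let $\Theta_j$ have entries $\int wX_i^{(d)}\psi_{jk}$, with one row per curve. Parseval's identity gives

$$M=\sum_{j\ge0}G_j,\qquad G_j=\Theta_j\Theta_j^\top.$$

The mean energy at level $j$ is $e_j=N^{-1}\operatorname{tr}G_j$.

Choose $s_0>0$, and let $J$ be the largest integer with $2^{J(4s_0+g)}\le NT^2$. If $d\ne0$, put $j_1=0$. If $d=0$, let $j_1$ be the largest $j\le J$ with $2^{jg}\le N$. The levels $0,\dots,j_1$ are merged into one block with index $j_1$. Each higher level is a block of its own.

**2. Unbiased block estimates —** Put $v_{jk}=(-1)^{|d|}(w\psi_{jk})^{(d)}/f$, where $f$ is the design density. Integration by parts shows that $Y_{il}v_{jk}(t_{il})$ is unbiased for $\int wX_i^{(d)}\psi_{jk}$. Average it over two disjoint sets of $\lfloor T/2\rfloor$ observations per curve. This gives independent estimates $\hat\Theta_j,\hat\Theta_j'$ of each block. Set $\hat G_j=\operatorname{sym}(\hat\Theta_j\hat\Theta_j'^\top)$.

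**3. Spectral shrinkage —** Let $S_\tau$ replace each eigenvalue $x$ of a symmetric matrix by $\operatorname{sign}(x)(|x|-\tau)_+$. For a sufficiently large constant $C_*$, define

$$\hat M=\sum_{j=j_1}^JS_{C_*\eta_j}(\hat G_j),\qquad \eta_j=\frac{4^{j|d|}\big(N+\sqrt{N2^{jg}}\big)}{T}. \tag{3}$$

This takes one eigendecomposition per block. Its basic risk bound needs no smoothness beyond the existence of (1).

**Proposition 2.1** *Under Assumptions 5.1–5.4,*

$$\frac{\mathsf E\|\hat M-M\|_F^2}{N^2}\le C\min_{0\le m\le J}\Big\{\frac1T\sum_{j\le m}4^{j|d|}\Big(1+\sqrt{2^{jg}/N}\Big)e_j+\Big(\sum_{j>m}e_j\Big)^2\Big\}+C\Delta,$$

*where the sums run over levels, $\Delta=T^{-2}$ if $N\ge\log^3T$, and $\Delta=(\eta_J/N)^2$ otherwise.*

The proof is in Appendices 5.2 and 5.3.

### 2.4 Minimax rates

Write $a=s-|d|$ and

$$\rho_{N,T}=T^{-1/2}+T^{-a/s}+(NT^2)^{-2a/(4s+g)}. \tag{4}$$

Suprema in model (2) also run over the admissible error laws.

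**Theorem 2.2** *Let Assumptions 5.1–5.4 hold and $|d|<s\le\bar s$.*

a) *For all $N,T\ge2$,*

$$\inf_{\tilde M}\ \sup_{\mathcal S(s)}\ N^{-2}\,\mathsf E\|\tilde M-M\|_F^2\asymp\rho_{N,T}^2.$$

*The same holds for the operator norm. The lower bounds hold already for standard normal errors.*

b) *The estimator (3) with $s_0=s$ attains this rate. If $N\ge\log^3T$, it does so with any fixed $s_0\le s$.*

c) *If each entry $\tilde M_{ii'}$ uses only the data of curves $i$ and $i'$, then the maximal Frobenius risk is at least $c\rho_{2,T}^2\asymp T^{-1}+T^{-8a/(4s+g)}$, whatever $N$ is.*

**Remark 2.3** As $T\to\infty$, root-$T$ accuracy is attainable if and only if

$$s\ge2|d|\qquad\text{and}\qquad N\ge c\,T^{(g+8|d|-4s)/(4s-4|d|)}\ \text{ for some }c>0.$$

The dimension therefore affects the number of curves required, but no longer the smoothness. For $d=0$, every $s>0$ suffices once $N\ge T^{g/(4s)-1}$. By b), adaptation to $s$ costs only a constant when $N\ge\log^3T$. For a single quadratic functional below the root-$T$ regime, it costs a logarithm (Efromovich and Low, 1996).

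For fixed curves, a prescribed entry gains nothing, since all other curves could be zero. For a random sample, every off-diagonal entry gains.

**Corollary 2.4** *Suppose that the curves, together with their observations, are i.i.d., and that Assumptions 5.1–5.4 hold given the curves.*

a) *For $|d|<s\le\bar s$, the minimax mean squared error for $M_{12}$, over all laws with $\|X_1\|_{H^s}\le1$ almost surely, has order $\rho_{N,T}^2$.*

b) *For $d=0$, every fixed $T\ge2$ and every law, with no smoothness condition,*

$$\limsup_{N\to\infty}\mathsf E(\hat M_{12}-M_{12})^2\le C/T.$$

So for $s<2|d|+g/4$, curves independent of $X_1$ and $X_2$ improve the minimax rate for their inner product. Theorem 2.2 and Corollary 2.4 are proved in Appendix 5.4, except for the operator norm lower bound, which is in Appendix 5.6.

### 2.5 General ellipsoids

The phenomenon is not tied to Sobolev classes. Consider

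$$y_{ik}=\theta_{ik}+T^{-1/2}z_{ik},\qquad M_{ii'}=\sum_kq_k\theta_{ik}\theta_{i'k},$$

with independent standard normal $z_{ik}$ and a countable index $k$. Let $\mathcal E$ be the set of arrays with $\sum_k\alpha_k\theta_{ik}^2\le1$ for each $i$. For $\mu>0$, let $q^\mu$ be the sequence $q_k1\{q_k>\mu\alpha_k\}$.

**Theorem 2.5** *Let $N\ge2$, $T>0$, $\alpha_k>0$, $q_k\ge0$ and $\sup_kq_k/\alpha_k<\infty$. Up to universal constants, $\inf_{\tilde M}\sup_{\mathcal E}N^{-2}\mathsf E\|\tilde M-M\|_F^2$ equals*

$$\Phi=\sup_{\mu>0}\ \min\Big\{\mu^2,\ \frac{\mu|q^\mu|_\infty}{T}+\min\Big(\frac{\mu|q^\mu|_2}{T\sqrt N},\ \frac{|q^\mu|_2^2}{T^2}\Big)\Big\}.$$

The sequences need not be monotone or regular. For $N$ vectors in the unit ball of $\mathbb R^K$ with the usual inner product,

$$\Phi=\min\Big\{1,\ \frac1T+\min\Big(\frac{\sqrt{K/N}}{T},\frac K{T^2}\Big)\Big\}.$$

The proof, in Appendix 5.5, uses samples of every rank up to $N/2$ for the lower bound.

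### 2.6 Parallel to earlier work

Remark 2.3 of Grith et al. (2018) asks for more than $g/2-1+3|d|$ derivatives, and allows an unknown design density. They also observe that a common random grid gives a dimension-free rate for $d=0$. Theorem 2.2 shows that independent grids give the same rate when there are enough curves.

For one function, minimax theory over ellipsoids goes back to Donoho and Nussbaum (1990) and Fan (1991). Gayraud and Tribouley (1999) threshold wavelet energies, and (3) is a matrix version of that idea. The random-sign bumps in our lower bound come from the same literature.

Spectral thresholding under a nuclear norm bound is also well known (Koltchinskii et al., 2011; Lounici, 2014; Chatterjee, 2015). So is the fact that one side of an unbalanced low-rank matrix can be estimated when the other cannot (Cai and Zhang, 2018; Cai et al., 2021; Abbe et al., 2022; Cao et al., 2023). These works are the closest precedents for a single block. The new results are the exact rates without rank or spectral assumptions. They require combining the blocks without logarithmic loss, and matching lower bounds.

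## 3 Application to loadings and state price densities

Let $(l_r,p_r)$ be the ordered eigenpairs of $M$. The loadings of the $r$-th component are $\delta_r=\sqrt{l_r}\,p_r$. Define $\hat\delta_r=\sqrt{(\hat l_r)_+}\,\hat p_r$ from $\hat M$. Let $\mathcal S_r(s,\kappa)$ be the subset of $\mathcal S(s)$ on which $l_r$ is at distance at least $\kappa N$ from zero and from the other eigenvalues.

**Proposition 3.1** *Under the conditions of Theorem 2.2 b), for fixed $\kappa>0$,*

$$\sup_{\mathcal S_r(s,\kappa)}\mathsf E\min_\pm N^{-1}|\hat\delta_r\pm\delta_r|^2\le C\rho_{N,T}^2.$$

*For $r=1$ and sufficiently small $\kappa$, every estimator has maximal risk at least $c\rho_{N,T}^2$.*

The proof is in Appendix 5.6. Grith et al. compare their two approaches through upper bounds. Proposition 3.1 gives the exact difficulty of the leading loadings in each, without assuming a factor model. Decomposing the derivatives costs (4). Decomposing the curves costs $T^{-1/2}+(NT^2)^{-2s/(4s+g)}$. When $s<2|d|$, no number of curves closes the gap.

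State price densities are second strike derivatives of call price surfaces, so $g=2$ and $d=(2,0)$. In model (2), the loadings of the prices are root-$T$ estimable for every $s\ge1/2$. For the loadings of the densities, the rate at $s=3$ is $T^{-1/3}+(NT^2)^{-1/7}$. At $s=4$ it is root-$T$ exactly when $N$ is at least of order $T^{1/4}$. Traded strikes and maturities are not independent draws, so these rates are benchmarks.

## 4 Conclusions

In model (2), the dual matrix can be estimated faster than its entries can be estimated separately, exactly when $s<2|d|+g/4$. Blockwise spectral shrinkage attains the optimal rate. We do not treat unknown design densities or unweighted inner products of derivatives up to the boundary. The constant $C_*$ has not been calibrated for numerical use.

## 5 Appendix

### 5.1 Assumptions summary

Let $A\ge2$ be a known constant.

**Assumption 5.1** *The pairs $(t_{il},\varepsilon_{il})$ are independent. Each $t_{il}$ has the known density $f$, with $1/A\le f\le A$.*

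**Assumption 5.2** *$\mathsf E(\varepsilon_{il}\mid t_{il})=0$ and $\mathsf E(e^{|\varepsilon_{il}|/A}\mid t_{il})\le2$.*

**Assumption 5.3** *$X_i\in H^{|d|}$ and $\|X_i\|_\infty\le A$.*

**Assumption 5.4** *The weight $w\in C^\infty([0,1]^g)$ is known and not identically zero. If $d\ne0$, it vanishes near the boundary.*

We use the following standard properties of the wavelets.

- Level $j$ has $\asymp2^{jg}$ functions, whose supports have bounded overlap.
- $\|\psi_{jk}^{(e)}\|_\infty\le C2^{j(|e|+g/2)}$ for $|e|\le|d|$.
- $\|x\|_{H^u}^2\asymp\sum_{j,k}4^{ju}\langle x,\psi_{jk}\rangle^2$ for $0\le u\le\bar s$.

For a random matrix $F$, write $[F]_p=(\mathsf E\|F\|^p)^{1/p}$.

### 5.2 Sums of shrunken blocks

The next lemma serves both models. Take finitely many blocks $\Theta_j$ with $N$ rows, and estimates $\hat\Theta_j=\Theta_j+Z_j$ and $\hat\Theta_j'=\Theta_j+Z_j'$. Define $G_j$ and $\hat G_j$ as in Section 2.3. Let $z_{ij}$ be row $i$ of $Z_j$.

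**Lemma 5.5** *Suppose that $\eta_j>0$, $p\ge2$ and $C_1\ge1$ satisfy the following, also with $Z$ and $Z'$ interchanged.*

(a) *$\sum_{j'\le j}\eta_{j'}\le C_1\eta_j$.*

(b) *$\mathsf E(\sum_jz_{ij}^\top u_j)^2\le C_1N^{-1}\sum_j\eta_j|u_j|^2$ for every $i$ and all fixed vectors $u_j$.*

(c) *$[Z_jZ_j'^\top]_p\le C_1\eta_j$, and $[Z_jF^\top]_p\le C_1\eta_j$ for every fixed $F$ with $N$ rows and $\|F\|^2\le\eta_j$.*

*If $C_*\ge6eC_1$, then for every $m$, with $C$ depending only on $C_1$ and $C_*$,*

$$\mathsf E\Big\|\sum_j\{S_{C_*\eta_j}(\hat G_j)-G_j\}\Big\|_F^2\le C\Big\{\sum_{j\le m}\eta_j\operatorname{tr}G_j+\Big(\sum_{j>m}\operatorname{tr}G_j\Big)^2+Ne^{-p}\max_j\eta_j^2\Big\}.$$

**1. One block —** Drop the index and put $\tau=C_*\eta$. Let $P$ project onto the eigenspaces of $G$ with eigenvalues above $\eta$. Set $G^+=PG$ and $G^-=G-G^+$. The rank $\ell$ of $P$ satisfies $\ell\eta\le\operatorname{tr}G^+$. Write

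$$\hat G=G+L+W,\qquad L=\operatorname{sym}\{(Z+Z')\Theta^\top P\}.$$

Then $L$ has rank at most $2\ell$. Since $\|(I-P)\Theta\|^2\le\eta$, condition (c) gives $[W]_p\le3C_1\eta\le\tau/(2e)$.

Let $\Pi_\tau$ be the Frobenius projection onto the operator norm ball of radius $\tau$. Then $S_\tau=\mathrm{id}-\Pi_\tau$, so $S_\tau$ is nonexpansive in Frobenius norm. Put

$$\tilde G=G+L+\Pi_{\tau/2}(W),\qquad B=S_\tau(\tilde G)-G-L,\qquad R=S_\tau(\hat G)-S_\tau(\tilde G).$$

The error of the block is $L+B+R$. For the last term,

$$\mathsf E\|R\|_F^2\le N\,\mathsf E(\|W\|-\tau/2)_+^2\le N(\tau/2)^{2-p}[W]_p^p\le N\tau^2e^{-p}. \tag{5}$$

Next, $B=\Pi_{\tau/2}(W)-\Pi_\tau(\tilde G)$, so $\|B\|\le3\tau/2$. The matrix $\tilde G$ is within $\tau$, in operator norm, of $G^++L$, which has rank at most $3\ell$. By Weyl's inequality, $S_\tau(\tilde G)$ has rank at most $3\ell$. Thus $B+G^-=S_\tau(\tilde G)-G^+-L$ has rank at most $6\ell$ and norm at most $2\tau$. Therefore

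$$\|B\|\le C\eta,\qquad \|B\|_1\le12\ell\tau+\operatorname{tr}G^-\le C\operatorname{tr}G. \tag{6}$$

**2. Summation —** By (6), trace duality and (a),

$$\Big\|\sum_{j\le m}B_j\Big\|_F^2\le2\sum_{j\le m}\|B_j\|_1\sum_{j'\le j}\|B_{j'}\|\le C\sum_{j\le m}\eta_j\operatorname{tr}G_j.$$

Also by (6), $\|\sum_{j>m}B_j\|_F\le C\sum_{j>m}\operatorname{tr}G_j$.

Applying (b) to each entry gives $\mathsf E\|\sum_jL_j\|_F^2\le C\sum_j\eta_j\operatorname{tr}G_j^+$. If $G_j^+\ne0$, then $\eta_j\le\operatorname{tr}G_j$. Hence each summand is at most $\min\{\eta_j\operatorname{tr}G_j,(\operatorname{tr}G_j)^2\}$.

Finally, (5), (a) and Minkowski's inequality give $\mathsf E\|\sum_jR_j\|_F^2\le CNe^{-p}\max_j\eta_j^2$. ∎

### 5.3 Proof of Proposition 2.1

Put $\Lambda=\log(NT)$, $c_0=6(4|d|+g+2)$ and $p=c_0\min(\Lambda,N^{1/3})$. We check the conditions of Lemma 5.5.

**1. Conditions (a) and (b) —** If $d\ne0$, the $\eta_j$ grow geometrically. If $d=0$, they do so for $j>j_1$, where $2^{jg}>N$. This gives (a).

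Let $v_j$ collect the functions $v_{jk}$ of block $j$. Since $\mathsf E(Y^2\mid t)\le C$,

$$\mathsf E\Big(Y\sum_ju_j^\top v_j(t)\Big)^2\le C\Big\|\sum_{j,k}u_{jk}\psi_{jk}\Big\|_{H^{|d|}}^2\le C\sum_j4^{j|d|}|u_j|^2. \tag{7}$$

Averaging over observations gives (b), because $4^{j|d|}/T\le\eta_j/N$.

**2. A matrix inequality —** We use the following result of Brailovskaya and van Handel (2024, Section 2). Let $S$ be a sum of independent centered self-adjoint $D\times D$ matrices, each of norm at most $R_0$. Let $\sigma^2=\|\mathsf ES^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $S$. For $x\ge0$, with probability at least $1-2De^{-x}$,

$$\|S\|\le2\sigma+C\big\{(v\sigma)^{1/2}(\log D)^{3/4}+vx^{1/2}+R_0^{1/3}\sigma^{2/3}x^{2/3}+R_0x\big\}.$$

Young's inequality and integration of the tail give, for $u\ge2$,

$$[S]_u\le C\{\sigma+v(u+\log D)^{3/2}+R_0(u+\log D)^2\}. \tag{8}$$

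Fix a block and let $K\asymp2^{jg}$ be its number of columns. Divide $v_j$, $Z$ and $Z'$ by $2^{j|d|}$, so that $\eta\asymp(N+\sqrt{NK})/T$. Bounded overlap gives $|v_j(t)|_1\le C\sqrt K$, also for the merged block.

Let $F$ be fixed, with $n_F\le\max(N,K)$ rows and largest column norm $\|F\|_{\rm col}$. We claim that, for $2\le u\le C\Lambda$,

$$[ZF^\top]_u\le C\Big\{\frac{\sqrt{N+n_F}+u^{3/2}}{\sqrt T}\|F\|+\frac{\Lambda^4\sqrt K}{T}\|F\|_{\rm col}\Big\}. \tag{9}$$

To see this, split each response into $Y1\{|Y|\le b\}$ and $Y1\{|Y|>b\}$, with $b=C\Lambda^2$, and center the two resulting matrices.

The first matrix has independent rows. By (7), each row has covariance at most $C\|F\|^2I/T$. Its self-adjoint dilation is a sum over observations, with

$$\sigma^2\le\frac{C(N+n_F)\|F\|^2}T,\qquad v^2\le\frac{C\|F\|^2}T,\qquad R_0\le\frac{Cb\sqrt K\|F\|_{\rm col}}T.$$

So (8) bounds it by the right side of (9).

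For the second matrix, a large constant in $b$ gives

$$\|Y1\{|Y|>b\}\|_{L^u}\le\|Y\|_{L^{2u}}\mathsf P(|Y|>b)^{1/(2u)}\le(NT)^{-1}.$$

The triangle inequality over at most $NT$ observations bounds this matrix by $C\sqrt K\|F\|_{\rm col}/T$. This proves (9).

**3. Condition (c) —** The choice of $J$ gives $K\le C(NT^2)^{g/(4s_0+g)}$. Consequently

$$\Lambda^8K/T^2\le C\sqrt{NK}/T. \tag{10}$$

Moreover, $p^{3/2}\le C\sqrt N$. If $F$ has $N$ rows and $\|F\|^2\le\eta$, then (9) and (10) give $[ZF^\top]_p\le C\eta$. With $F=I_K$ they give

$$[Z]_p\le C\sqrt{(N+K)/T}.$$

If $K\le N$, independence yields $[ZZ'^\top]_p\le[Z]_p[Z']_p\le CN/T$.

If $K>N$, the bound on $K$ forces $N\le CT^{g/(2s_0)}$, and so $\Lambda^8\le C\sqrt T$. Apply (9) to each coordinate row vector, with $u=p+\log K$. Since $K^{1/u}\le e$,

$$(\mathsf E\|Z'\|_{\rm col}^p)^{1/p}\le C\Lambda^4\big(\sqrt{N/T}+\sqrt K/T\big).$$

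Now apply (9) conditionally on $Z'$, with $F=Z'$, and use (10):

$$[ZZ'^\top]_p\le C\Big\{\frac{\sqrt{NK}}T+\Lambda^8\Big(\frac{\sqrt{NK}}{T^{3/2}}+\frac K{T^2}\Big)\Big\}\le C\eta.$$

**4. Conclusion —** Apply Lemma 5.5 and divide by $N^2$. The omitted levels contribute at most $C(\sum_{j>J}e_j)^2$.

For $d=0$, the merged block contributes at most $CT^{-1}\sum_{j\le j_1}e_j$. This also covers $m<j_1$, because

$$T^{-1}\sum_{m<j\le j_1}e_j\le T^{-2}+\Big(\sum_{j>m}e_j\Big)^2$$

and $\Delta\ge T^{-2}$.

The remaining term is $Ne^{-p}(\eta_J/N)^2$, and $Ne^{-p}\le C$ always holds. If $N\ge\log^3T$, then $\Lambda\le3N^{1/3}$ and $p\ge c_0\Lambda/3$. Since $\eta_J\le(NT)^{4|d|+g+1}$, the term is then at most $T^{-2}$. ∎

### 5.4 Proof of Theorem 2.2 and Corollary 2.4

**1. Upper bounds —** On $\mathcal S(s)$ we have $\sum_j4^{ja}e_j\le C$. Let $m$ be the largest integer with $4^{ms}\le T$ and $2^{m(4s+g)}\le NT^2$. Then $m\le J$, and

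$$\sum_{j>m}e_j\le C4^{-ma}\le C\rho_{N,T}.$$

The first term in Proposition 2.1 is at most

$$C\max_{0\le j\le m}T^{-1}4^{j(s-2a)}\big(1+2^{jg/2}/\sqrt N\big).$$

The expression is convex in $j$. It is at most $2/T$ at $j=0$, and at most $2\cdot4^{-2ma}$ at $j=m$. Both values are at most $C\rho_{N,T}^2$.

If $N\ge\log^3T$, then $\Delta=T^{-2}$ and we are done. Otherwise take $s_0=s$. Then $2^{Jg}\ge cN$, so

$$\eta_J/N\le C4^{J|d|}2^{Jg/2}/(T\sqrt N)\le C4^{-Ja}\le C\rho_{N,T}.$$

This proves Theorem 2.2 b) and the upper bounds in a).

The estimator commutes with permutations of the curves. In the i.i.d. case, therefore,

$$\mathsf E(\hat M_{12}-M_{12})^2\le2N^{-2}\mathsf E\|\hat M-M\|_F^2.$$

This gives the upper bound in Corollary 2.4 a). For part b), fix $m$ in Proposition 2.1 and let $N\to\infty$. Since $\sum_je_j\le C$, the upper limit is at most

$$C/T+C\,\mathsf E\sum_{j>m}\sum_k\langle wX_1,\psi_{jk}\rangle^2.$$

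Now let $m\to\infty$.

**2. Three priors —** Take standard normal errors. Choose disjoint interior cubes $Q_0,Q_1$ on which $|w|\ge c$. Fix a nonzero $\gamma\in C_c^\infty(Q_0)$ whose $H^s$ and supremum norms are at most $1/4$. Put $\lambda_0=\int w^2(\gamma^{(d)})^2>0$.

Partition $Q_1$ into cells of side $h$. Place in cell $k$ a rescaled copy $b_k$ of a fixed smooth bump with values in $[0,1]$. For signs $\zeta_k$ and a small constant $\epsilon$, put

$$\phi_\zeta=\epsilon h^s\sum_k\zeta_kb_k,\qquad \vartheta=\int w^2(\phi_\zeta^{(d)})^2\asymp\epsilon^2h^{2a}.$$

The number $\vartheta$ does not depend on $\zeta$. Disjoint supports, and interpolation between integer orders, give $\|\phi_\zeta\|_{H^s}\le C\epsilon$.

Let the $\xi_i$ be independent two-valued variables with $\mathsf P(\xi_i=1)=3/4$. We use three priors.

| Prior | $X_i$ | $\xi_i$ | $\zeta$ | Order of $h$ |
|---|---|---|---|---|
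| I | $\gamma+\xi_i\phi_\zeta$ | $\pm1$ | independent fair signs | $(NT^2)^{-1/(4s+g)}$ |
| II | $\gamma+\xi_i\phi_\zeta$ | $0,1$ | all equal to $1$ | $T^{-1/(2s)}$ |
| III | $(1+\epsilon T^{-1/2}\xi_i)\gamma$ | $0,1$ | not used | not used |

For small $\epsilon$, every curve has $H^s$ and supremum norms at most one. Under I and II,

$$M=\lambda_0\mathbf 1\mathbf 1^\top+\vartheta\xi\xi^\top. \tag{11}$$

**3. Changing one curve —** Let $P_\xi$ be the law of the data, averaged over $\zeta$. We show that changing one $\xi_i$ moves $P_\xi$ by at most $1/2$ in total variation. Under II and III the Kullback–Leibler divergence is at most $C\epsilon^2$, so Pinsker's inequality suffices.

Under I, let $P^*$ be the product of two marginal laws: that of the data of curve $i$, and that of all other data. It does not depend on $\xi_i$. Given the design, the cells are independent under both $P_\xi$ and $P^*$. In cell $k$, put $x_{i'l}=\epsilon h^sb_k(t_{i'l})$ and

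$$\pi_k=\tanh\Big(\sum_lx_{il}Y_{il}\Big),\qquad \pi_k'=\tanh\Big(\sum_{i'\ne i}\sum_l\xi_{i'}x_{i'l}Y_{i'l}\Big).$$

Given $\zeta_k$, the two groups of responses in this cell are independent. Their densities relative to their marginal laws are $1+\xi_i\zeta_k\pi_k$ and $1+\zeta_k\pi_k'$. Averaging over $\zeta_k$, the likelihood ratio of the cell is $1+\xi_i\pi_k\pi_k'$.

Bound the divergence in each cell by the chi-square divergence. The designs of the two groups are independent, so

$$\operatorname{KL}(P_\xi,P^*)\le\sum_k\mathsf E\pi_k^2\;\mathsf E\pi_k'^2.$$

Put $V=\sum_lx_{il}^2$. Given the design and the signs, the argument of $\pi_k$ is normal with mean $\pm V$ and variance $V$. Hence

$$\mathsf E\pi_k^2\le\mathsf E\min(1,V+V^2)\le2\mathsf EV\le2A\epsilon^2Th^{2s+g}.$$

The same bound holds for $\pi_k'$ with $NT$ in place of $T$. There are at most $h^{-g}$ cells, so

$$\operatorname{KL}(P_\xi,P^*)\le4A^2\epsilon^4NT^2h^{4s+g}\le C\epsilon^4.$$

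Pinsker's inequality and the triangle inequality through $P^*$ prove the claim.

**4. Lower bounds —** Let $\Psi(\xi)$ be a real target, and let $D_i\Psi$ be its change when $\xi_i$ is raised from its lower value to $1$. Condition on the other coordinates. Both values of $\xi_i$ have probability at least $1/4$, and the two data laws overlap by at least $1/2$. Since $(z-x)^2+(z-y)^2\ge(x-y)^2/2$, every estimator satisfies

$$\mathsf E(\tilde\Psi-\Psi)^2\ge\tfrac1{16}\mathsf E(D_i\Psi)^2. \tag{12}$$

Take $\Psi=M_{ii'}$ with $i'\ne i$. Then $|D_i\Psi|$ equals $2\vartheta$ under I and $\vartheta\xi_{i'}$ under II. Under III it is at least $\lambda_0\epsilon T^{-1/2}$. These are the three orders in (4). Under the prior belonging to the largest of them, every off-diagonal entry has Bayes risk at least $c\rho_{N,T}^2$.

This proves the Frobenius lower bound. Given $\zeta$ the curves are i.i.d., so it also proves the lower bound in Corollary 2.4 a). For Theorem 2.2 c), use the same priors with $h$ chosen as for $N=2$, and apply (12) to the data of each pair. ∎

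### 5.5 Proof of Theorem 2.5

**1. Upper bound —** Assume $\Phi>0$, since otherwise $q=0$. Adding and subtracting independent normal noise gives two independent copies $y',y''$ with noise variance $2/T$. The randomization can be averaged out at the end, because the loss is convex.

For $m\ge0$ put

$$\mu_m=2^{m+1}\sqrt\Phi,\qquad I_m=\{k:\mu_m<q_k/\alpha_k\le2\mu_m\}.$$

Since $\mu_m^2>\Phi$, the definition of $\Phi$ gives $|q^{\mu_m}|_\infty/T\le\Phi/\mu_m$. Let $m_*$ be the first index with $|q^{\mu_m}|_2^2/T^2\le\Phi$. For $m<m_*$ we also have $|q^{\mu_m}|_2/(T\sqrt N)\le\Phi/\mu_m$.

Omit the coordinates with $q_k/\alpha_k\le\mu_0$. By Cauchy–Schwarz, this changes each entry by at most $\mu_0=2\sqrt\Phi$.

On $\bigcup_{m\ge m_*}I_m$, use the unbiased estimator $\sum_kq_ky'_{ik}y''_{i'k}$. There $q_k^2/T\le2\Phi\alpha_k$, so its variance is

$$\frac2T\sum_kq_k^2(\theta_{ik}^2+\theta_{i'k}^2)+\frac4{T^2}\sum_kq_k^2\le12\Phi.$$

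For $m<m_*$, apply Lemma 5.5 to the blocks $(\sqrt{q_k}\,\theta_{ik})_{k\in I_m}$, taken in decreasing order of $m$. Use $\eta_m=N\Phi/\mu_m$ and $p=N$. Conditions (a) and (b) follow from the bounds above.

To check (c), fix unit vectors $x,x'\in\mathbb R^N$. The variable $x^\top ZZ'^\top x'$ has the law of $(2/T)\sum_{k\in I_m}q_kz_kz_k'$, with independent standard normals, and this series converges in $L^2$. By Bernstein's inequality, its absolute value is at most

$$C\big(|q^{\mu_m}|_2\sqrt u+|q^{\mu_m}|_\infty u\big)/T$$

with probability at least $1-2e^{-u}$. The variable $x^\top ZF^\top x'$ is normal with variance at most $2\eta_m^2/N$. A union bound over two $1/4$-nets of size $9^N$, followed by integration of the tails, gives (c).

Finally, $\sum_m\eta_m\operatorname{tr}G_m\le2N^2\Phi$ and $Ne^{-N}\eta_0^2\le N^2\Phi$. Thus the total risk is at most $C\Phi$.

**2. Lower bound from one coordinate —** Fix $\mu$, and take $k$ with $q_k>\mu\alpha_k$. Put $x=\sqrt{\mu/q_k}$. Let the $\theta_{ik}$ take the values $x$ and $x-\tfrac12\min(x,T^{-1/2})$ independently, and set all other coordinates to zero.

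Changing one row has divergence at most $1/8$. It moves each off-diagonal entry of that row by at least $\tfrac14\min(\mu,\sqrt{\mu q_k/T})$. The argument for (12) bounds the risk from below by

$$c\min\{\mu^2,\ \mu|q^\mu|_\infty/T\}. \tag{13}$$

**3. Lower bound from hidden factors —** Restrict $q$ to any finite nonempty subset of $\{k:q_k>\mu\alpha_k\}$, and put $\chi=|q|_2/(T\sqrt N)$. It suffices to prove the lower bound

$$c\min\{\mu^2,\ \mu\chi,\ N\chi^2\}. \tag{14}$$

Indeed, the suprema of (13) and (14) over subsets and over $\mu$ then give $c\Phi$. If $|q|_2^2<40N|q|_\infty^2$, then (13) already implies (14). We may therefore assume that the weights $\omega_k=q_k^2/|q|_2^2$ satisfy $\max_k\omega_k\le1/(40N)$.

Take an integer $1\le r\le N/2$ and put $\nu=\min(\mu,r\chi)/400$. Define an $N\times r$ matrix $U$ as follows. Its first $\lceil N/2\rceil$ rows cycle through the coordinate vectors of $\mathbb R^r$, multiplied by $\sqrt r$. Its other entries are independent fair signs. Every row $U_i$ has squared norm $r$. With independent $\zeta_k\sim\mathrm N(0,I_r)$, set

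$$\theta_{ik}=\Big(\frac{\nu\omega_k}{rq_k}\Big)^{1/2}U_i^\top\zeta_k,\qquad \Omega=\sum_k\omega_k\zeta_k\zeta_k^\top.$$

All other coordinates are zero. Then $M=(\nu/r)U\Omega U^\top$.

The Chevet–Gordon inequality gives $\mathsf E\|\Omega\|^{1/2}\le1+\sqrt{r\max_k\omega_k}\le2$. So $\|\Omega\|\le400$ with probability at least $0.9$. On that event $\sum_k\alpha_k\theta_{ik}^2\le M_{ii}/\mu\le1$, and hence $\theta\in\mathcal E$.

Let $i$ be a random row, and let $i'$ be a deterministic row pointing in coordinate direction $b$. Given $U$, the variable $\sqrt r\,M_{ii'}/\nu$ has mean $U_{ib}$ and variance $(r+1)\sum_k\omega_k^2\le1/40$. It is therefore within $1/2$ of $U_{ib}$ with probability at least $0.9$.

Given $U$, the data columns are independent centered normal vectors with covariances

$$\frac IT+\frac{\nu q_k}{r|q|_2^2}UU^\top.$$

For covariances $\Sigma,\Sigma'\succeq I/T$, the divergence is at most its symmetrization, which is at most $T^2\|\Sigma-\Sigma'\|_F^2/2$. Flipping $U_{ib}$ changes $UU^\top$ by at most $8(N+r)\le12N$ in squared Frobenius norm. The total divergence is thus at most $6\nu^2/(r\chi)^2\le6/400^2$. So any guess of $U_{ib}$, including the sign of $\tilde M_{ii'}$, is wrong with probability at least $0.49$.

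Combining the three events, with probability at least $0.29$ we have both $\theta\in\mathcal E$ and $|\tilde M_{ii'}-M_{ii'}|\ge\nu/(2\sqrt r)$. There are at least $2N^2/9$ such pairs, so the maximal risk is at least $c\nu^2/r$.

Take $r=1$ if $\mu\le\chi$, and $r=\min(\lfloor\mu/\chi\rfloor,\lfloor N/2\rfloor)$ otherwise. This gives (14). ∎

### 5.6 Proof of Proposition 3.1

**1. Upper bound —** Let $\tilde M$ be any symmetric estimate, and put $x=\|\tilde M-M\|/N$. The Davis–Kahan inequality, in the form of Yu et al. (2015), gives $\min_\pm|\tilde p_r\pm p_r|\le2^{3/2}x/\kappa$. Weyl's inequality gives

$$\big|\sqrt{(\tilde l_r)_+}-\sqrt{l_r}\big|\le x\sqrt{N/\kappa}.$$

Since $l_r\le\operatorname{tr}M\le CN$,

$$\min_\pm N^{-1/2}|\tilde\delta_r\pm\delta_r|\le C\|\tilde M-M\|/N. \tag{15}$$

Now apply Theorem 2.2 b).

**2. Lower bound —** Use the priors of Appendix 5.4. For $\kappa\le\lambda_0/2$ and small $\epsilon$, they are supported on $\mathcal S_1(s,\kappa)$. Under III, $\delta_{1i}=\sqrt{\lambda_0}(1+\epsilon T^{-1/2}\xi_i)$.

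Under I and II, put $\beta=\vartheta/\lambda_0\le C\epsilon^2$ and $u=\sqrt N\,p_1$. Let bars denote averages over $i$, and choose the sign so that $\bar u>0$. Davis–Kahan applied to (11) gives $\overline{(u-1)^2}=O(\beta^2)$. Because $\overline{u^2}=1$, it follows that

$$\bar u=1+O(\beta^2),\qquad \overline{\xi u}=\bar\xi+O(\beta),\qquad \frac{l_1}{N\lambda_0}=1+\beta\bar\xi^2+O(\beta^2).$$

The eigenvector equation reads $l_1u_i/(N\lambda_0)=\bar u+\beta\,\overline{\xi u}\,\xi_i$. Thus, uniformly in $i$, $\xi$ and $N$,

$$\delta_{1i}=\sqrt{\lambda_0}\,\big\{1+\beta(\bar\xi\xi_i-\bar\xi^2/2)+O(\beta^2)\big\}.$$

Put $b=N^{-1}\sum_{i'\ne i}\xi_{i'}$. Raising $\xi_i$ changes $\bar\xi\xi_i-\bar\xi^2/2$ by $2b(1-1/N)$ under I, and by at least $b(1-1/N)$ under II. In both cases the expected change is at least $3/16$. For small $\epsilon$, Jensen's inequality gives $\mathsf E(D_i\delta_{1i})^2\ge c\vartheta^2$.

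Under all three priors the loadings are positive. Replacing each estimated loading by its absolute value therefore removes the sign ambiguity without increasing the loss. Applying (12) to each $\delta_{1i}$ proves the lower bound $c\rho_{N,T}^2$.

Symmetrizing a matrix estimate does not increase its operator norm error. By (15), the bound just proved therefore implies the operator norm lower bound in Theorem 2.2 a). ∎
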